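# A general distribution-free bracketing bound, with applications to neural networks with unbounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many brackets are needed to cover a parametric class of predictors, under an arbitrary input distribution and with no bound on the parameters. The VC dimension does not control this number. We first prove that a class described by $s$ polynomials of degree $\Delta$ in $W$ real parameters has bracketing entropy $O(W\log(Ws\Delta/\varepsilon))$, whereas reduction to halfspaces costs $\binom{W+\Delta}{\Delta}$ in place of $W$. We then combine this bound with the packing argument of Achour et al. [AFGM22]. For clipped ReLU networks with $W$ arbitrary weights and $L$ layers, we obtain $O(LW\log(W/\varepsilon))$, which is optimal up to a constant factor in a wide range of $L$ and $\varepsilon$. Two applications are described: learning from dependent data, and two-party learning. The general bound rests on a choice of inner product on a space of polynomials of higher degree.

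## 1 Introduction

Many guarantees in learning theory begin by replacing an infinite class of predictors with a finite one. For a neural network with bounded weights, it suffices to round the weights. Without such a bound, even a clipped network can be an arbitrarily steep ramp, and no finite cover in sup norm exists (see, e.g., [Nag26]). It is therefore important to know which forms of discretization survive.

**Setting and related works.** Let $G$ be the set of functions computed by a fixed architecture, clipped to $[0,1]$. Achour, Foucault, Gerchinovitz and Malgouyres [AFGM22] observed that the obstacle above disappears in $L^p(\mu)$ norm. By an inequality of Mendelson [Men02], VC theory bounds the packing numbers of $G$ for every probability measure $\mu$, whatever the size of the weights. They deduced approximation lower bounds from this fact.

In an $L^p(\mu)$ cover, each function may stray from its center on a small set of its own, and together these sets may fill the domain. Brackets forbid this. For measurable $l\le u$, the *bracket* $[l,u]$ consists of all $g$ such that $l(x)\le g(x)\le u(x)$ for **every** $x$. Its size is $\|u-l\|_{L^1(\mu)}$. Let $N_{[\,]}(\varepsilon,G,\mu)$ be the least number of brackets of size at most $\varepsilon$ that cover $G$, and set
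$$
N_{[\,]}(\varepsilon,G)=\sup_\mu N_{[\,]}(\varepsilon,G,\mu). \tag{1}
$$
Brackets are a classical tool for empirical processes [vdVW96]. The distribution-free quantity (1), also studied through *containers*, is used in distributed learning [BKMS21] and in smoothed online and private learning [HRS20].

VC theory does not bound (1). A countable VC class has finite bracketing numbers for each $\mu$ [AN12], but the lines of finite projective planes have VC dimension $2$ and make (1) arbitrarily large [vH13, BKMS21]. Our question is: *is the bracketing entropy $\log N_{[\,]}$ of a deep network with unbounded weights nevertheless of the order of its VC bound?*

**Existing bracketing bounds.** We know of three kinds of results.

With bounded weights, brackets follow from Lipschitz dependence on the parameters [vdVW96]. This is the route taken in statistical analyses of networks such as [KMP20, XWM25]. The resulting estimate diverges with the weight bound.

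For halfspaces in $\mathbb R^d$, Braverman, Kol, Moran and Saxena [BKMS21] proved that the entropy is $O(d\log(d/\varepsilon))$. This is the closest earlier result. It extends to polynomial thresholds by treating each monomial as a coordinate [HRS20]. For a ReLU network, this lifting uses one coordinate per path, so its cost is exponential in the depth.

Finally, semialgebraic families can be treated by cell decompositions or polynomial partitioning [CEGS91, Gut15, DGM22, TY24]. These results are designed for a fixed dimension, and their constants depend on it. In our problem the dimension is the number of weights.

**Main contributions and outline of the paper.** We answer the question positively for piecewise-polynomial networks.

In Section 2 we prove a general bound (Theorem 1) for the classes whose VC dimension was bounded by Goldberg and Jerrum [GJ95]. Applied directly to a network, it gives an entropy of order $W^2$, because each input has exponentially many possible activation patterns. The idea of [AFGM22] removes this loss. A packing bound under $\mu$ reduces the possibilities to one pattern per input, and Theorem 1 then turns closeness on average into pointwise control. The outcome is Corollary 1.

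In Sections 3 and 4 we apply the corollary to dependent data and to two-party learning. Section 5 gives a further consequence for large-margin classifiers. The proof of Corollary 1 is in Appendix A.

**Additional bibliographical remarks.** Lemma 1 is a relative of the radial isotropic position of Barthe [Bar98] and Forster [For02], and log-determinant potentials are standard in that context. The rank argument in Lemma 2 follows Alon [Alo09]. Appendix A uses Dudley's sampling argument [Dud78] and the layerwise counting of [BMM98, BHLM19]. The protocol of Section 4 is that of [BKMS21], run with our brackets.

**Definitions and notation.** Logarithms are natural, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. Sets are identified with their indicators. Brackets for a $[0,1]$-valued class can be taken $[0,1]$-valued, and brackets for a class of sets can be taken to be pairs of sets. All our bounds thus extend to $L^p(\mu)$ norm, $1\le p<\infty$, upon replacing $\varepsilon$ with $\varepsilon^p$.

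Let $\mathcal X$ be a measurable space and $W,s,\Delta\ge1$. A *$(W,s,\Delta)$-family* assigns to each $x\in\mathcal X$ polynomials $P_{x,1},\dots,P_{x,s}$ on $\mathbb R^W$ of degree at most $\Delta$, with coefficients measurable in $x$. A *$(W,s,\Delta)$-class* is a set of classifiers
$$
h_w(x)=b\bigl(x,\operatorname{sgn}P_{x,1}(w),\dots,\operatorname{sgn}P_{x,s}(w)\bigr),\qquad w\in\mathbb R^W,
$$
where $b$ is measurable and $\{0,1\}$-valued.

An architecture $\mathcal A$ is a directed acyclic graph with $L-1$ hidden layers and one affine output neuron, possibly with skip connections. It has $W$ weights, biases included, and computes $g_w$ for $w\in\mathbb R^W$. The activation is a polynomial of degree at most $\nu$ on each of $K$ intervals $I_1,\dots,I_K$ that partition $\mathbb R$. We write
$$
G_{\mathcal A}=\{\min(\max(g_w,0),1):w\in\mathbb R^W\},\qquad S_{\mathcal A}=\{\mathbf 1_{g_w>0}:w\in\mathbb R^W\}.
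$$

## 2 A general distribution-free bracketing bound

### 2.1 Main results

**Theorem 1.** *Consider a $(W,s,\Delta)$-family, a probability measure $\mu$ on $\mathcal X$, and $0<\varepsilon\le1/2$. There exist sets $C_1,\dots,C_N$ covering $\mathbb R^W$ and measurable sets $E_1,\dots,E_N\subset\mathcal X$, with $\mu(E_i)\le\varepsilon$ and*
$$
N\le\left(\frac{120\,(W+1)\,s\Delta}{\varepsilon}\right)^{4(W+1)}, \tag{2}
$$
*such that $\operatorname{sgn}P_{x,j}$ is constant on $C_i$ for all $i$, all $j$ and all $x\notin E_i$.*

*In particular, the right-hand side of (2) bounds $N_{[\,]}(\varepsilon,H)$ for every $(W,s,\Delta)$-class $H$.*

For comparison, the VC dimension of such a class is at most $2W\log_2(8es\Delta)$ [GJ95]. At constant $\varepsilon$, brackets thus cost only a constant factor and an additional $O(W\log W)$.

For networks we obtain the following, whatever the input dimension.

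**Corollary 1.** *There exists $c>0$, depending only on $K$ and $\nu$, such that for every architecture $\mathcal A$ of depth $L$ with $W$ weights, every $G\in\{G_{\mathcal A},S_{\mathcal A}\}$ and every $0<\varepsilon\le1/2$,*
$$
\log N_{[\,]}(\varepsilon,G)\le
\begin{cases}
c\,LW\bigl(L+\log(W/\varepsilon)\bigr)&\text{if }\nu\ge2,\\
c\,LW\log(W/\varepsilon)&\text{if }\nu=1,\\
c\,W\log(W/\varepsilon)&\text{if }\nu=0.
\end{cases} \tag{3}
$$
*In all three cases we also have $\log N_{[\,]}(\varepsilon,G)\le c\,W(W+\log(1/\varepsilon))$.*

The substance lies in the cases $\nu\ge1$. When $\nu=0$, all the polynomials in the proof are affine, and brackets for halfspaces would suffice.

**Remark 1 (Optimality).** Suppose that a class realizes all binary labelings of $V$ points, and let $\mu$ be uniform on them. A bracket of size at most $1/2$ contains at most $2^{V/2}$ labelings. Hence $\log_2N_{[\,]}(\varepsilon,\cdot)\ge V/2$ for $\varepsilon\le1/2$. This applies to $S_{\mathcal A}$, and to $G_{\mathcal A}$ after scaling up the output weights.

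For an absolute constant $C$ and all $W>CL>C^2$, there are ReLU architectures with at most $W$ weights and $L$ layers for which $V\ge LW\log(W/L)/C$ [BHLM19]. Thus, for $W$ large, $C<L\le W^{0.99}$ and $1/W\le\varepsilon\le1/2$, the largest bracketing entropy of a ReLU architecture is
$$
\Theta(LW\log W).
$$

Likewise, the exponent in (2) is optimal up to a constant when $s\Delta\ge W/\varepsilon$. To see this, let $r=\lfloor\log_2(s\Delta)\rfloor$. A given binary digit of $w_i\in\{0,\dots,2^r-1\}$ changes at most $s\Delta$ times as $w_i$ increases. It is therefore given by the sign of a product of $s$ polynomials of degree at most $\Delta$. Using one input for each coordinate and digit yields $V\ge Wr$.

### 2.2 Proof of Theorem 1

We map the parameter space into the unit sphere of a space of polynomials of degree $D\gg\Delta$. The image of the zero set of a polynomial of degree $\Delta$ spans only a small fraction of the dimensions. Lemma 1 chooses the inner product so that prescribed parameters are, on average, nearly orthogonal to this span. Lemma 2 cuts the parameter space into few connected pieces whose images have small diameter.

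Let $V_D$ be the space of polynomials of degree at most $D$ on $\mathbb R^k$, and let $h_D=\binom{D+k}{k}$ be its dimension. Given an inner product on $V_D$ and a point $z\in\mathbb R^k$, define $r_z\in V_D$ by
$$
\langle f,r_z\rangle=f(z)\qquad\text{for all }f\in V_D .
$$
Since $V_D$ contains the constants, $r_z\neq0$, and we set $e_z=r_z/\|r_z\|$. We call a set $S\subset\mathbb R^k$ *generic* if, for every $j$, no nonzero element of $V_j$ vanishes at $h_j$ points of $S$.

**Lemma 1.** *Let $D>k\Delta$, and let $S\subset\mathbb R^k$ be finite and generic with $|S|\ge h_D$. Let $q$ be a random element of $V_\Delta$ such that $1/B\le|q|\le B$ on $S$, for a constant $B$. Then there is an inner product on $V_D$ for which*
$$
\mathbb E\,\operatorname{dist}(e_v,\,qV_{D-\Delta})^2\le\frac{k\Delta}{D}\qquad\text{for every }v\in S .
$$

*Proof.* Put $h=h_D$, $h'=h_{D-\Delta}$ and $\rho=1-k\Delta/D$. Then
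$$
\frac{h'}h=\prod_{i=1}^k\Bigl(1-\frac{\Delta}{D+i}\Bigr)\ge1-\sum_{i=1}^k\frac{\Delta}{D+i}>\rho .
$$
For $\theta\in\mathbb R^S$, set $\langle f,g\rangle_\theta=\sum_{v\in S}\exp(\theta_v)f(v)g(v)$. This is an inner product on $V_D$ because $S$ is generic.

Let $U\subset V_D$ be a subspace with a fixed basis $f_1,\dots,f_m$. Let $M_\theta$ be the Gram matrix of this basis, and put $\Phi_U(\theta)=\log\det M_\theta$. Write $\mathbf f(v)=(f_i(v))_{i\le m}$, and let $\Pi_U$ be the orthogonal projection onto $U$. Then
$$
\frac{\partial\Phi_U}{\partial\theta_v}=\exp(\theta_v)\,\mathbf f(v)^{\top}M_\theta^{-1}\mathbf f(v)=\exp(\theta_v)\,\|\Pi_Ur_v\|^2, \tag{4}
$$
where $r_v$, the projection and the norm all refer to $\langle\cdot,\cdot\rangle_\theta$. Moreover, the Cauchy–Binet formula gives
$$
\det M_\theta=\sum_{J\subset S,\ |J|=m}\exp\Bigl(\sum_{v\in J}\theta_v\Bigr)\,\Bigl(\det\bigl(f_i(v)\bigr)_{i\le m,\,v\in J}\Bigr)^2 .
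$$

We use the monomials as a basis of $V_D$, and their multiples by $q$ as a basis of $qV_{D-\Delta}$. By genericity and the bounds on $|q|$, all the squared minors then lie between two positive constants independent of $q$. Let $\Sigma_m(\theta)$ denote the sum of the $m$ largest coordinates of $\theta$. It follows that
$$
\Phi_{V_D}=\Sigma_h+O(1),\qquad \Phi_{qV_{D-\Delta}}=\Sigma_{h'}+O(1),
$$
uniformly in $\theta$ and $q$.

Now consider
$$
\Psi(\theta)=\mathbb E\,\Phi_{qV_{D-\Delta}}(\theta)-\rho\,\Phi_{V_D}(\theta)+\sum_{v\in S}\exp(-\theta_v).
$$
Let $\beta=h'/h-\rho>0$, and let $\theta_+$ and $\theta_-$ be the largest and smallest coordinates of $\theta$. We have $\Sigma_{h'}\ge(h'/h)\Sigma_h$ and $\Sigma_h\ge\theta_++(h-1)\theta_-$. Therefore
$$
\Psi(\theta)\ge\beta(\theta_+-\theta_-)+\beta h\,\theta_-+\exp(-\theta_-)-O(1).
$$
The right-hand side tends to $+\infty$ as $\|\theta\|\to\infty$, so $\Psi$ attains its minimum.

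By (4), the partial derivatives of $\Phi_{qV_{D-\Delta}}$ lie between $0$ and those of $\Phi_{V_D}$, so we may differentiate under the expectation. At a minimizer we get, for every $v\in S$,
$$
\exp(\theta_v)\Bigl(\mathbb E\|\Pi_{qV_{D-\Delta}}r_v\|^2-\rho\|r_v\|^2\Bigr)=\exp(-\theta_v)>0 .
$$
Thus $\mathbb E\|\Pi_{qV_{D-\Delta}}e_v\|^2\ge\rho$, and Pythagoras' theorem concludes the proof. $\square$

The second lemma relies on a classical bound.

**Proposition 1 ([Mil64]).** *The zero set of a polynomial of degree at most $r\ge1$ on $\mathbb R^n$ has at most $r(2r-1)^{n-1}$ connected components.*

**Lemma 2.** *For every $D\ge1$ and every inner product on $V_D$, the space $\mathbb R^k$ is covered by at most $(7D)^{4k}$ connected sets, within each of which any two points $v,z$ satisfy $|\langle e_v,e_z\rangle|\ge1/2$.*

*Proof.* Let $z_1,\dots,z_M$ satisfy $\langle e_{z_i},e_{z_j}\rangle^2\le3/4$ for $i\ne j$. Put $t=20kD$ and $m=h_{2tD}$. Since $(4/3)^{20}>315$,
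$$
m\le\bigl(e(40D^2+1)\bigr)^k\le(112D^2)^k<(4/3)^t .
$$
The $j$-th column of the matrix $(\langle r_{z_i},r_{z_j}\rangle^{2t})_{i,j}$ lists the values of $r_{z_j}^{2t}\in V_{2tD}$ at the points $z_i$. This matrix thus has rank at most $m$, and so does its normalization $(\langle e_{z_i},e_{z_j}\rangle^{2t})_{i,j}$.

The normalized matrix has unit diagonal and off-diagonal entries in $[0,1/m)$. A principal submatrix of order $m+1$ would be strictly diagonally dominant, hence invertible. Therefore $M\le m\le(112D^2)^k$.

Take such a family with $M$ maximal. Then the sets $O_i=\{z:\langle e_{z_i},e_z\rangle^2>3/4\}$ cover $\mathbb R^k$. If $v,z\in O_i$, the lines spanned by $e_v$ and $e_z$ each make an angle less than $\pi/6$ with the line spanned by $e_{z_i}$. Hence $|\langle e_v,e_z\rangle|\ge\cos(\pi/3)=1/2$.

It remains to count connected components. We have $O_i=\{Q_i>0\}$, where
$$
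Q_i(z)=4\,r_{z_i}(z)^2-3\,\|r_{z_i}\|^2\,\|r_z\|^2 .
$$
This is a polynomial of degree at most $2D$, because $\|r_z\|^2=\sum_af_a(z)^2$ for any orthonormal basis $(f_a)$ of $V_D$. The set $\{Q_i\ne0\}$ is homeomorphic to $\{(z,y)\in\mathbb R^{k+1}:yQ_i(z)=1\}$. By Proposition 1, $O_i$ has at most $(2D+1)(4D+1)^k\le(15D^2)^k$ components. The total is at most $(1680D^4)^k\le(7D)^{4k}$. $\square$

*Proof (of Theorem 1).* We add one variable in order to handle ties. Let
$$
k=W+1,\qquad\delta=\frac{\varepsilon}{2s},\qquad D=\lceil8k\Delta/\delta\rceil,\qquad N=(7D)^{4k}.
$$
Since $D\le17ks\Delta/\varepsilon$, this $N$ satisfies (2). For $\xi\in\{-1,1\}$, define the nonzero polynomial
$$
q_{x,j,\xi}(w,\eta)=\xi P_{x,j}(w)-\eta .
$$
Let $q$ be this polynomial with $x\sim\mu$ and $(j,\xi)$ uniform and independent of $x$. We say that a polynomial *splits* a set if it is positive at some, but not all, of its points.

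Fix a dense generic sequence of distinct points $v_1,v_2,\dots$ in $\mathbb R^k$ such that $\mathbb P(q(v_n)=0)=0$ for every $n$. An i.i.d. Gaussian sequence has these properties almost surely, by Fubini's theorem and because a nonzero polynomial vanishes only on a null set.

**Part 1.** We show that, for each $n\ge h_D$, the set $S=\{v_1,\dots,v_n\}$ has an $N$-coloring in which each color class is split by $q$ with probability at most $\delta$.

Choose $B$ such that the event $\Omega=\{1/B\le|q|\le B\text{ on }S\}$ has probability at least $1-\delta/2$. Apply Lemma 1 to the law of $q$ given $\Omega$, and Lemma 2 to the resulting inner product. Color each point of $S$ by one of the connected sets containing it.

Fix a nonempty color class and a point $v$ in it. If $q$ splits the class, then $q$ has a zero $z$ in the corresponding connected set. Every element of $qV_{D-\Delta}$ vanishes at $z$, so $e_z$ is orthogonal to $qV_{D-\Delta}$. Consequently
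$$
\operatorname{dist}(e_v,qV_{D-\Delta})\ge|\langle e_v,e_z\rangle|\ge1/2 .
$$
By Lemma 1 and Markov's inequality, this has probability at most $4k\Delta/D\le\delta/2$ given $\Omega$. The class is thus split with probability at most $\delta$.

**Part 2.** The property in Part 1 passes to restrictions of a coloring, and $N$ does not depend on $n$. By König's lemma, the whole sequence has an $N$-coloring with this property on every initial segment. By monotone convergence, each of its classes $A_1,\dots,A_N$ is split with probability at most $\delta$. Define
$$
E_i=\{x:\ q_{x,j,\xi}\text{ splits }A_i\text{ for some }(j,\xi)\}.
$$
This set is measurable because $A_i$ is countable, and $\mu(E_i)\le2s\delta=\varepsilon$.

**Part 3.** Let $w\in\mathbb R^W$. By density, we can choose colored points $(w^{(n)},\eta_n)$ with $\eta_n>0$, $\eta_n\to0$ and $\|w^{(n)}-w\|=o(\eta_n)$. After passing to a subsequence, they all lie in one class $A_i$. We then put $w$ in $C_i$.

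For any polynomial $P$ we have $P(w^{(n)})=P(w)+o(\eta_n)$. So, for all large $n$,
$$
P(w^{(n)})-\eta_n>0\iff P(w)>0 .
$$
Now let $x\notin E_i$. For each $(j,\xi)$, the indicator $\mathbf 1_{\xi P_{x,j}(w)>0}$ equals the constant value of $\mathbf 1_{q_{x,j,\xi}>0}$ on $A_i$. It is therefore the same for all $w\in C_i$. Using both values of $\xi$, we conclude that $\operatorname{sgn}P_{x,j}$ is constant on $C_i$.

Finally, in a $(W,s,\Delta)$-class, the classifiers $h_w$ with $w\in C_i$ coincide outside $E_i$. They lie in a single bracket of size $\mu(E_i)$. $\square$

**Remark 2 (Comparison with existing proof strategies).** Lifting pays for the dimension of the space of polynomials. We work in a still larger space, but its dimension enters Lemma 1 only through the ratio $h_{D-\Delta}/h_D$. This ratio is close to $1$ as soon as $D\gg k\Delta$, with no hidden dependence on $k$. The point matters because $D$ is then raised to a power of order $k$. Losing a factor $2^k$ in the degree would make the entropy quadratic in $W$.

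## 3 Learning from dependent data

VC bounds extend to $\beta$-mixing sequences by coupling with independent blocks [Yu94]. Under a spectral gap or under $\alpha$-mixing, each fixed function still has concentrated averages. We show that this is not enough for VC classes in general, but that it is enough for networks.

For a Markov chain with stationary law $\pi$, let $\lambda$ be the norm of its transition operator on the mean-zero functions in $L^2(\pi)$.

### 3.1 Warmup: an impossibility result for VC classes

**Proposition 2.** *For every $n$, there exist a stationary Markov chain with $\lambda\le1/2$ and a class of sets of VC dimension at most $2$ with the following property. With probability at least $15/16$, some set of the class contains the first $n$ states and has stationary measure at most $1/16$.*

*Proof.* Take a prime $p\ge16n$ with $p\equiv1\pmod 4$. By [LPS88], there are connected non-bipartite $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues are at most $2\sqrt p$ in absolute value. Choose one of girth greater than $2n$. Its simple random walk has $\lambda\le1/2$.

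Consider the vertex sets of paths with at most $n$ vertices. Each has measure at most $n/(p+1)\le1/16$. If three vertices lie on such a path, the girth condition forces every such path through the outer two to contain the middle one. So no triple is shattered.

The walk backtracks within its first $n$ states with probability at most $n/(p+1)\le1/16$. Otherwise these states form a path. $\square$

### 3.2 Uniform convergence for networks

Let $Z_i=(X_i,Y_i)$, $i\le n$, be random variables. We say that they have *effective size* $m$ with respect to a probability measure $\pi$ if, for every measurable $[0,1]$-valued $f$ and every $t>0$,
$$
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i=1}^nf(Z_i)-\int f\,d\pi\Bigr|>t\Bigr)\le2e^{-mt^2}. \tag{5}
$$
A stationary Markov chain on a general state space satisfies (5) with $m=2n(1-\lambda)/(1+\lambda)$ [FJS21]. For $n\ge4$, a stationary sequence with mixing coefficients $\alpha(j)\le e^{-aj}$ satisfies it with $m=c_an/(\log n\log\log n)$, where $c_a>0$ depends only on $a$ [MPR09].

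**Proposition 3.** *Let $\mathcal A$ be a ReLU architecture of depth $L$ with $W$ weights. Let $\ell$ be a measurable $[0,1]$-valued loss that is $1$-Lipschitz in its first argument. Assume (5) with $m\ge2$. Then, with probability at least $1-\delta$, every $g\in G_{\mathcal A}$ satisfies*
$$
\Bigl|\frac1n\sum_{i=1}^n\ell(g(X_i),Y_i)-\int\ell(g(x),y)\,d\pi\Bigr|\le c\sqrt{\frac{LW\log(Wm)+\log(1/\delta)}{m}},
$$
*where $c$ is an absolute constant.*

*Proof.* By Corollary 1, we can cover $G_{\mathcal A}$ by $N$ brackets of size $1/m$ for the input marginal of $\pi$, with $\log N=O(LW\log(Wm))$. For each bracket $[l,u]$, let $f^\pm(x,y)$ be $\ell(l(x),y)\pm(u-l)(x)$, clipped to $[0,1]$. The loss of every $g\in[l,u]$ lies between $f^-$ and $f^+$ everywhere, and $\int(f^+-f^-)\,d\pi\le2/m$.

Apply (5) to these $2N$ functions with $t=\sqrt{\log(4N/\delta)/m}$. Outside an event of probability $\delta$, all the deviations in the statement are at most $t+2/m$. $\square$

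By Proposition 2, this conclusion cannot be deduced from a bound on the VC dimension alone.

## 4 Two-party learning of neural networks

Let $\mathcal X$ be a known set of $n\ge2$ possible inputs. Alice and Bob each hold a labeled subset of $\mathcal X$, and some classifier in $S_{\mathcal A}$ is consistent with both subsets. They must agree on a classifier, of any form, that is consistent with both.

Boosting achieves this with $O(V\log^2n)$ bits for a class of VC dimension $V$ [DPSV12]. For halfspaces in $\mathbb R^d$, the bound was improved to $O(d\log d\log n)$ in [BKMS21]. Corollary 1 removes the second factor $\log n$ for deep networks as well.

**Proposition 4.** *For every ReLU architecture of depth $L$ with $W$ weights, this task has a deterministic protocol using $O(LW\log W\log n)$ bits.*

*Proof.* Suppose first that one party holds a set $P$ of positive points and the other a set $Q$ of negative points. They maintain a set $Y$ of unlabeled points, initially $\mathcal X$. For each $Y$, they have agreed in advance on a cover of $S_{\mathcal A}$ by brackets of size $1/4$ for the uniform measure on $Y$. By Corollary 1, naming a bracket takes $O(LW\log W)$ bits.

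Let $h\in[l,u]$ be a consistent classifier. If $|h\cap Y|\le|Y|/2$, then $u\cap Y$ contains $P\cap Y$ and has at most $3|Y|/4$ points. Otherwise $Y\setminus l$ contains $Q\cap Y$ and has at most $3|Y|/4$ points.

So at least one party can name a set of this form and size that contains all of its own remaining points. The other points of $Y$ receive the label opposite to that party's and are removed. After $O(\log n)$ rounds, $Y$ is empty. The transcript then defines a classifier $f_{P,Q}$ equal to $1$ on $P$ and to $0$ on $Q$.

In general, let $A_\pm$ and $B_\pm$ be the positive and negative points of Alice and Bob. They run the procedure four times, with one party playing both roles when it holds both sets. They output
$$
(f_{A_+,A_-}\wedge f_{A_+,B_-})\vee(f_{B_+,A_-}\wedge f_{B_+,B_-}),
$$
which equals $1$ on $A_+\cup B_+$ and $0$ on $A_-\cup B_-$. $\square$

## 5 Conclusion and other possible applications

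We showed that the number of parameters governs the distribution-free bracketing entropy of polynomially described classes. Together with a packing argument under $\mu$, this gives the order $LW\log W$ for ReLU networks with arbitrary weights.

Brackets also yield lower bounds on network size. Alon et al. [AHHM21] asked whether large-margin halfspaces can be extended to a total class whose VC dimension does not grow with the ambient dimension. Halfspaces on arbitrary features cannot provide such an extension [HHM23]. Corollary 1 gives a quantitative obstruction for deep networks.

Let $\phi$ be any feature map on $\{-1,1\}^d$, and let $0<\gamma<1$. Suppose that, for each $v\in\{-1,1\}^d$, a ReLU architecture can classify $\phi(x)$ by the sign of $\langle v,x\rangle$ whenever $|\langle v,x\rangle|\ge\gamma d$. Take $N$ brackets of size $1/4$ for the uniform measure on the cube, and put $r=(1-\gamma)d/2$. As in Section 4, for each $v$, either the Hamming ball of radius $r$ around $v$ lies in an upper set $u$ of measure at most $3/4$, or the ball around $-v$ lies in a complement $l^c$ of measure at most $3/4$. By the concentration inequality $\mathbb P(T)\,\mathbb P(\operatorname{dist}(\cdot,T)\ge r)\le e^{-r^2/d}$, each such set serves at most a fraction $4e^{-r^2/d}$ of the vectors $v$. Hence $8N\ge e^{r^2/d}$, and
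$$
LW\log W\ge c\,(1-\gamma)^2d .
$$

Several questions remain. Our brackets are not constructed efficiently. We do not know whether the term $L^2W$ in (3) is needed when $\nu\ge2$. Finally, Lemma 1 uses the polynomial growth of $\dim V_D$, so the proof does not cover sigmoid activations or softmax attention.

## Appendix A. Main results: technical details

Throughout, we fix $\mathcal A$, a probability measure $\mu$ on the inputs, and $0<\varepsilon\le1/2$.

### A.1 Packing the activation patterns

The *pattern* $a_w(x)$ records, for each hidden neuron, the index of the interval $I_j$ that contains its pre-activation. For an arbitrary pattern $a$ and a non-input neuron $v$, let $P^a_{x,v}(w)$ be the pre-activation of $v$ when every hidden neuron is forced to use the polynomial piece prescribed by $a$. This is a polynomial in $w$ of degree at most $\Delta$, where we set
$$
(\Delta,\Gamma)=\begin{cases}(\nu^L,\,LW)&\text{if }\nu\ge2,\\ (L,\,LW)&\text{if }\nu=1,\\ (1,\,W)&\text{if }\nu=0.\end{cases}
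$$
The number $\Gamma$ will be the exponent in the count of patterns. Induction on the layers gives
$$
a_w(x)=a\iff P^a_{x,v}(w)\in I_{a_v}\ \text{ for every hidden neuron }v. \tag{6}
$$
When this holds, $g_w(x)=P^a_{x,\mathrm{out}}(w)$.

The next lemma is the analogue, for patterns, of the packing bound that [AFGM22] use for clipped outputs.

**Lemma 3.** *If $w_1,\dots,w_M\in\mathbb R^W$ satisfy $\mu(a_{w_i}\ne a_{w_j})>\varepsilon$ for all $i\neq j$, then*
$$
\log M\le2\Gamma\log\bigl(24e\,\Delta KW\Gamma/\varepsilon\bigr).
$$

*Proof.* We use Warren's bound in the form given in [GJ95]: $r\ge n$ polynomials of degree at most $\Delta$ in $n$ variables have at most $(8e\Delta r/n)^n$ sign vectors in $\{-1,0,1\}^r$. In particular, for any $r\ge1$, they have at most $(8e\Delta r)^n$.

Fix $m$ inputs, together with the patterns of all layers below a given one on these inputs. The patterns of the given layer are then determined by the signs of at most $mKW$ fixed polynomials of degree at most $\Delta$. When $\nu=0$, these polynomials involve only the weights of that layer. Multiplying over the layers, the network has at most $(8e\Delta KWm)^\Gamma$ joint patterns on the $m$ inputs.

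Assume $M\ge2$, and draw $m=\lceil2\log M/\varepsilon\rceil\le3\log M/\varepsilon$ independent inputs from $\mu$. The probability that some pair $w_i,w_j$ has the same pattern on all of them is at most $\binom M2e^{-\varepsilon m}<1$. Hence $M\le(8e\Delta KWm)^\Gamma$.

With $y=(\log M)/\Gamma$ and $A=24e\Delta KW\Gamma/\varepsilon$, this gives $y\le\log A+\log y\le\log A+y/2$, so $y\le2\log A$. $\square$

### A.2 Proof of Corollary 1

Take a maximal family $w_1,\dots,w_M$ as in Lemma 3. By maximality, the sets
$$
B_i=\{w:\mu(a_w\ne a_{w_i})\le\varepsilon\}
$$
cover $\mathbb R^W$. Fix $i$, write $a(x)=a_{w_i}(x)$, and let $J=\lceil1/\varepsilon\rceil$. To each input $x$ we attach the following polynomials:

- $P^{a(x)}_{x,v}-t$, for every hidden neuron $v$ and every finite endpoint $t$ of $I_1,\dots,I_K$;
- $P^{a(x)}_{x,\mathrm{out}}-j/J$, for $j=0,\dots,J$.

They form a $(W,s,\Delta)$-family with $s\le3KW/\varepsilon$. Apply Theorem 1 to it. Let $C$ be one of the resulting sets that meets $B_i$, and let $E$ be its exceptional set. Choose $w'\in C\cap B_i$ and put
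$$
E'=E\cup\{x:a_{w'}(x)\ne a(x)\},\qquad\text{so that}\quad\mu(E')\le2\varepsilon .
$$

Let $x\notin E'$ and $w\in C$. Every polynomial attached to $x$ has the same sign at $w$ as at $w'$. Since $a_{w'}(x)=a(x)$, the first group of polynomials and (6) give $a_w(x)=a(x)$. Both outputs are therefore values of $P^{a(x)}_{x,\mathrm{out}}$. By the second group, $g_w(x)$ and $g_{w'}(x)$ have the same sign, and their clipped values differ by at most $\varepsilon$.

The set $E'$ does not depend on $w\in C$. So the classifiers indexed by $C$ lie in one bracket of size at most $2\varepsilon$. The clipped networks indexed by $C$ lie in one bracket of width at most $2\varepsilon$ outside $E'$ and at most $1$ on $E'$, hence of size at most $4\varepsilon$.

Letting $i$ and $C$ vary, we obtain, for $G\in\{G_{\mathcal A},S_{\mathcal A}\}$,
$$
\log N_{[\,]}(4\varepsilon,G,\mu)\le2\Gamma\log\frac{24e\,\Delta KW\Gamma}{\varepsilon}+4(W+1)\log\frac{360\,(W+1)KW\Delta}{\varepsilon^2}.
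$$
We replace $\varepsilon$ with $\varepsilon/4$, substitute the values of $\Delta$ and $\Gamma$, and use $L\le W$. This proves (3).

For the last assertion of the corollary, we skip the packing step and attach to $x$ the polynomials above for all patterns $a$, of which there are at most $K^W$. By (6), their signs determine $a_w(x)$, the sign of $g_w(x)$, and its clipped value up to $\varepsilon$. Now $\log(s\Delta)=O(W+\log(1/\varepsilon))$, so Theorem 1 gives the bound $c\,W(W+\log(1/\varepsilon))$. $\square$
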